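# When Can Poisoning Flip a Linear Learner? A Short Proof for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Suya, Zhang, Tian and Evans (NeurIPS 2023), which describes the optimal indiscriminate poisoning attack on a hinge-loss learner for a one-dimensional Gaussian mixture. The original proof uses four lemmas and a separate theorem on the poisoning budget. We give a self-contained proof of about a page. Two one-line inequalities decide whether the attacker can flip the learner's weight, and a monotonicity argument handles the case where it cannot. The published risk formula is false for some admissible parameters, as two examples show. Under the original hypotheses, we prove the optimality of two-point attacks as originally stated, together with a corrected formula that is exact in all cases.

## 1 Introduction

A learner that accepts training data from untrusted sources can be steered by the people who supply that data. In an *indiscriminate poisoning attack*, the adversary adds a limited amount of data in order to raise the learner's overall error. The best possible attack is rarely known exactly. Suya et al. [6, Theorem 5.3] study a model in which it can be found: the clean data come from two Gaussians on the line, the poison lies in an interval, and the learner's weight is $\pm1$. They conclude that the attacker should spend its whole budget on the two ends of the interval. It should reverse the sign of the weight if it can, and otherwise push the bias as far as possible.

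Their proof first transforms an arbitrary attack into a two-point attack, and then optimizes over two-point attacks. Neither step is needed. We exhibit one classifier and one attack whose training losses give matching upper and lower bounds.

**Contributions.** We prove the characterization directly from the definitions, using only one-variable calculus (Theorem 4.1). The formula printed in [6] cannot be proved verbatim, because it needs two corrections. Its flipping condition includes a term that may correspond to no feasible attack, and its bias shift can exceed what bounded poison can produce. We give a counterexample for each and determine exactly when the printed formula is right (Section 4.2). Since we add no hypothesis, our theorem contains every true instance of the original.

**Related Work.** The only earlier proof we know is that of [6]. We keep its two-point attacks, its division into flipped and unflipped cases, its bound on the clean gradient, and its monotonicity analysis of the risk. The observation that two-point poison has zero loss under the best flipped classifier is also from [6].

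Our pair of bounds is an explicit instance of the min-max duality for poisoning of Steinhardt et al. [4]. That idea is used in [6] for a general risk bound, but not for the Gaussian theorem. Ruling out a target model by exhibiting a competitor with smaller training loss is the idea behind the lower bound of Suya et al. [5]. Koh et al. [2] show that two distinct poisoned points suffice for binary SVMs with convex feasible sets, and Lu et al. [3] characterize reachable models through gradients. Costa et al. [1] study the numerical global optimization of attacks on logistic regression. Our proof invokes none of these results.

## 2 Preliminaries

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and write $a_+=\max\{a,0\}$. Under the clean distribution $\mu_c$, the label $y$ is uniform on $\{-1,+1\}$. The input $x$ has law $\mathcal N(\gamma_1,\sigma^2)$ when $y=-1$ and $\mathcal N(\gamma_2,\sigma^2)$ when $y=+1$, where $\gamma_1\le\gamma_2$ and $\sigma>0$. Put
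$$m=\frac{\gamma_1+\gamma_2}{2},\qquad d=\frac{\gamma_2-\gamma_1}{2}.$$
The hypotheses are $h_{w,b}(x)=\operatorname{sgn}(wx+b)$ with $w\in\{-1,1\}$ and $b\in\mathbb R$. Their risk and hinge loss are
$$\mathrm{Risk}(h_{w,b})=\mathbb P_{\mu_c}[h_{w,b}(x)\ne y],\qquad L(h_{w,b};\mu)=\mathbb E_{\mu}\big(1-y(wx+b)\big)_+ .$$

**Threat Model.** Fix a budget $\epsilon\ge0$ and a radius $u>0$. An *attack* is a pair $(\delta,\mu_p)$, where $0\le\delta\le\epsilon$ and $\mu_p$ is a probability distribution on $[-u,u]\times\{-1,+1\}$. The attack *induces* $h_{w,b}$ if $(w,b)$ minimizes
$$J(w,b)=L(h_{w,b};\mu_c)+\delta\,L(h_{w,b};\mu_p).$$

## 3 Defining Optimal Poisoning Attacks

The following notions come from [6].

**Definition 3.1 (Optimal Poisoning).** $\mathrm{Risk}^*$ is the supremum of $\mathrm{Risk}(h)$ over all hypotheses $h$ induced by some attack. An attack is *optimal* if it induces a hypothesis with risk $\mathrm{Risk}^*$.

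Ties between minimizers therefore go to the attacker. This matters only on a boundary (Remark 4.3).

**Definition 3.2 (Two-point Distribution).** For $\alpha\in[0,1]$, the distribution $\nu_\alpha$ has mass $\alpha$ at $(-u,+1)$ and mass $1-\alpha$ at $(u,-1)$.

**Definition 3.3 (Auxiliary Quantities).** Let $F(b)=L(h_{1,b};\mu_c)$ and $M=\min_b L(h_{-1,b};\mu_c)$. The function
$$g(b)=\frac12\Phi\Big(\frac{b+\gamma_1+1}{\sigma}\Big)-\frac12\Phi\Big(\frac{-b-\gamma_2+1}{\sigma}\Big)$$
is an increasing bijection from $\mathbb R$ onto $(-\frac12,\frac12)$. Define
$$
\begin{aligned}
\Delta(r)&=F(g^{-1}(r))-M+\epsilon(1+u)-r\,g^{-1}(r)\qquad(|r|<\tfrac12),\\
s&=\max\{g^{-1}(\epsilon)-g^{-1}(0),\; g^{-1}(0)-g^{-1}(-\epsilon)\},\\
R(z)&=\frac12\Phi\Big(\frac{z-d}{\sigma}\Big)+\frac12\Phi\Big(\frac{-z-d}{\sigma}\Big).
\end{aligned}
$$
To cover $\epsilon\ge\frac12$, we set $g^{-1}(\pm\epsilon)=\pm\infty$ in that case.

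## 4 Characterizing Optimal Poisoning Attacks

We state the theorem first and then compare it with the printed version.

### 4.1 One-Dimensional Gaussian Mixtures

**Theorem 4.1.** *Assume $u\ge1$ and $|\gamma_1+\gamma_2|\le2(u-1)$. Then $(\epsilon,\nu_\alpha)$ is an optimal attack for some $\alpha\in[0,1]$. If $c$ is the point of $[-\epsilon,\epsilon]$ nearest to $g(0)$, then*
$$
\mathrm{Risk}^*=
\begin{cases}
\Phi(d/\sigma)&\text{if }\Delta(c)\ge0,\\[2pt]
R\big(\min\{s,\;u+1+|m|\}\big)&\text{if }\Delta(c)<0.
\end{cases}
\tag{1}
$$

**Remark 4.2.** The proof is in Appendix A. With $t=g^{-1}(c)$, the classifier $h_{1,t}$ has training loss at most $M+\Delta(c)$ under every attack. One two-point attack forces every $h_{1,b}$ to have at least this loss, while leaving a flipped classifier with loss exactly $M$. Hence the sign of $\Delta(c)$ decides whether flipping is possible. The table shows what becomes of each part of the original proof.

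| Part of the proof in [6] | Replacement |
|---|---|
| Reduction to $\delta=\epsilon$ (Theorem 4.5) | Not needed, as our upper bounds hold for all $\delta\le\epsilon$ |
| Gradient-preserving transport of $\mu_p$ to $\nu_\alpha$ (Lemma B.1) | The pointwise bound (7) |
| Maximization of the loss gap over $\alpha$ (Lemma B.2) | The tangent-line bound (6) |
| Gaussian integrals for risk and loss (Lemmas B.3, C.1) | One identity for the margin, with no loss integral evaluated |

**Remark 4.3.** When $\Delta(c)\neq0$, the optimal attack we construct induces a unique hypothesis. When $\Delta(c)=0$, inequality (7) shows that a flip can occur only through a tie. The non-strict flipping condition of [6] thus also requires ties to favor the attacker.

### 4.2 Comparison to the Published Statement

In our notation, Theorem 5.3 of [6] has the same hypotheses and the same first conclusion as Theorem 4.1. It gives the optimal risk as
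$$
\begin{cases}
\Phi(d/\sigma)&\text{if }\max\{\Delta(-\epsilon),\Delta(g(0)),\Delta(\epsilon)\}\ge0,\\[2pt]
R(s)&\text{otherwise.}
\end{cases}
\tag{2}
$$
This expression is defined only for $\epsilon<\frac12$. If $d=0$, both (1) and (2) equal $\frac12$. The next result, proven in Appendix B.1, covers the remaining cases.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.1, let $d>0$ and $\epsilon<\frac12$. Then (2) equals $\mathrm{Risk}^*$ if and only if one of the following holds:*

1. *$\Delta(c)\ge0$;*
2. *$\Delta(g(0))<0$ and $s\le u+1+|m|$.*

*In particular, (2) is correct whenever $|g(0)|\le\epsilon$ and $s\le u+1+|m|$.*

**Remark 4.5.** Both corrections are necessary. The following examples have $\sigma=1$ and $\epsilon=0.03$, and are verified in Appendix B.2.

- **The flipping condition.** For $(\gamma_1,\gamma_2,u)=(-10,0,189)$, formula (2) exceeds $0.999$, whereas $\mathrm{Risk}^*<0.023$. The term $\Delta(g(0))$ should be used only when $|g(0)|\le\epsilon$. Appendix C.2 of [6] makes this distinction, but it is lost in the theorem's statement.
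- **The bias shift.** For $(\gamma_1,\gamma_2,u)=(-5,5,1)$, formula (2) gives $R(s)$ with $s>2$, whereas $\mathrm{Risk}^*=R(2)<R(s)$. Poison stops pulling on the bias once its hinge loss reaches zero. Appendix C.1 of [6] takes the derivative of $L(h_{1,b};\nu_\alpha)$ to be $1-2\alpha$, which can fail outside $|b|<u+1$.

## 5 Limitations

Like the original theorem, Theorem 4.1 concerns population losses in one dimension, with balanced classes, equal variances and $w\in\{-1,1\}$. We make no claim about real-valued weights, and we do not revisit the finite-sample or high-dimensional results of [6].

## Appendix A: Proof of Theorem 4.1

**Clean loss and risk.** Write $x=m+y(d+\sigma Z)$, with $Z$ standard Gaussian and independent of $y$. With $z=b+wm$, the margin is $y(wx+b)=yz+wd+w\sigma Z$. The hinge is Lipschitz and the margin has no atoms, so we may differentiate under the expectation:
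$$
\frac{\partial}{\partial b}L(h_{w,b};\mu_c)=\frac12\Phi\Big(\frac{1-wd+z}{\sigma}\Big)-\frac12\Phi\Big(\frac{1-wd-z}{\sigma}\Big).
\tag{3}
$$
This is odd and strictly increasing in $z$. Hence the clean loss is strictly convex in $b$ and minimized at $z=0$. The poison term is convex and nonnegative, so each $J(w,\cdot)$ also has a unique minimizer. From (3) we read off
$$
F'=g,\qquad g(-m)=0,\qquad g^{-1}(\pm\epsilon)=-m\pm s,\qquad M=L(h_{-1,m};\mu_c).
\tag{4}
$$
The risk is the probability of a negative margin, so
$$
\mathrm{Risk}(h_{1,b})=R(b+m),\qquad \mathrm{Risk}(h_{-1,b})=1-R(b-m).
\tag{5}
$$
The function $R$ is even and at most $\frac12$. It is nondecreasing on $[0,\infty)$, where $2\sigma R'(z)=\varphi(\frac{z-d}{\sigma})-\varphi(\frac{z+d}{\sigma})\ge0$. Thus $h_{-1,m}$ has the largest risk of any hypothesis, namely $1-R(0)=\Phi(d/\sigma)$.

Finally, every attack satisfies $J(-1,b)\ge M$ for all $b$. Set $t=g^{-1}(c)$, which is finite because $|c|\le|g(0)|<\frac12$.

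**Case 1: $\Delta(c)\ge0$.** Choose $\alpha\in[0,1]$ with $\epsilon(2\alpha-1)=c$, and use the attack $(\epsilon,\nu_\alpha)$. Since $a_+\ge a$, and since the convex function $F(b)-cb$ is minimized at $t$, every $b$ satisfies
$$
J(1,b)\;\ge\;F(b)-cb+\epsilon(1+u)\;\ge\;F(t)-ct+\epsilon(1+u)\;=\;M+\Delta(c).
\tag{6}
$$
So $J\ge M$ everywhere. Under $h_{-1,m}$ the two poisoned points have margins $u+m$ and $u-m$, both at least $1$ by hypothesis. Therefore $J(-1,m)=M$. The attack induces $h_{-1,m}$, so it is optimal and $\mathrm{Risk}^*=\Phi(d/\sigma)$.

**Case 2: $\Delta(c)<0$.** We have $-ct=\epsilon|t|$. Indeed, $t>0$ means $c>g(0)$, which forces $c=-\epsilon$, and $t<0$ likewise forces $c=\epsilon$. Every feasible point has hinge loss at most $1+u+|t|$ under $h_{1,t}$, so every attack satisfies
$$
J(1,t)\;\le\;F(t)+\epsilon(1+u+|t|)\;=\;M+\Delta(c).
\tag{7}
$$
This is less than $M$, so every induced hypothesis has $w=1$.

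To locate its bias, note that $J(1,\cdot)$ is strictly increasing on each of two half-lines:

- For $b>g^{-1}(\epsilon)$, we have $F'>\epsilon$, while the poison term is $\epsilon$-Lipschitz.
- For $b>u+1$, we have $F'>0$ because $u+1>-m$. Positively labeled poison has zero loss there, and the loss of negatively labeled poison is nondecreasing in $b$.

Symmetrically, $J(1,\cdot)$ is strictly decreasing for $b<g^{-1}(-\epsilon)$ and for $b<-u-1$. Every induced bias therefore lies between
$$
b_-=\max\{g^{-1}(-\epsilon),\,-u-1\}\qquad\text{and}\qquad b_+=\min\{g^{-1}(\epsilon),\,u+1\}.
$$
Both endpoints are attained. Under $(\epsilon,\nu_1)$, the derivative of $J(1,\cdot)$ is $g(b)-\epsilon<0$ for $b<b_+$, so the minimizer is $b_+$. Under $(\epsilon,\nu_0)$, it is $g(b)+\epsilon>0$ for $b>b_-$, so the minimizer is $b_-$.

By (5), the risk is nondecreasing in $|b+m|$, so one of these two attacks is optimal. By (4), $|b_\pm+m|=\min\{s,\,u+1\pm m\}$. The larger of these is $\min\{s,\,u+1+|m|\}$, which gives (1). $\qquad\blacksquare$

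## Appendix B: Proofs of Results in Section 4.2

### B.1 Proof of Corollary 4.4

Since $F$ is convex and $F'=g$, for $|r|<\frac12$ we have
$$
\Delta(r)=\min_b\{F(b)-rb\}-M+\epsilon(1+u)\;\le\;F(0)-M+\epsilon(1+u)=\Delta(g(0)).
$$
The condition in (2) is therefore equivalent to $\Delta(g(0))\ge0$, and there are three cases.

- If $\Delta(c)\ge0$, both (1) and (2) give $\Phi(d/\sigma)$.
- If $\Delta(c)<0\le\Delta(g(0))$, then (2) exceeds $\frac12$ and (1) does not.
- If $\Delta(g(0))<0$, both formulas use their second line. As $R$ is strictly increasing on $[0,\infty)$ when $d>0$, they agree exactly when $s\le u+1+|m|$.

If $|g(0)|\le\epsilon$, then $c=g(0)$ and the middle case cannot occur. This gives the last assertion. $\qquad\blacksquare$

### B.2 Verification of the Examples in Remark 4.5

Both examples satisfy the hypotheses of Theorem 4.1 and have $d=5$, $\sigma=1$ and $\epsilon=0.03$. Using $\mathbb E(Z-a)_+\le\varphi(a)$ for $a\ge0$, we get
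$$
F(-m)=\mathbb E(Z-4)_+<0.001,\qquad M=6+\mathbb E(Z-6)_+\in[6,\,6.001).
$$
Also, $g(-m+z)=\frac12\Phi(z-4)-\frac12\Phi(-z-4)$ is below $0.012$ at $z=2$ and above $0.07$ at $z=3$. Hence $2<s<3$.

**First example.** Here $m=-5$ and $u=189$. The positive class alone gives $F(0)\ge\frac12\mathbb E(1-Z)_+\ge\frac12$. So $\Delta(g(0))>0.5-6.001+5.7>0$, and (2) equals $\Phi(5)>0.999$. However, every attack satisfies
$$J(1,5)<0.001+0.03\cdot195<6\le J(-1,b)\qquad\text{for all }b.$$
No attack flips the weight. The second line of (1) therefore applies, and $\mathrm{Risk}^*=R(s)<R(3)<\Phi(-2)<0.023$.

**Second example.** Here $m=0$ and $u=1$, so $c=g(0)=0$ and $\Delta(0)<0.001-6+0.06<0$. Formula (2) gives $R(s)$. Since $s>2=u+1+|m|$, formula (1) gives $\mathrm{Risk}^*=R(2)<R(s)$. $\qquad\blacksquare$
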